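# How Much Communication Can Delayed Averaging Hide? Minimax Limits of Overlap in Distributed SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delayed averaging lets workers compute while their updates are in transit. This removes waiting, but the gradients computed meanwhile are stale. A blocking method can imitate any overlapped method at twice the cost, so rates known only up to constant factors cannot say what overlap is worth. We prove bounds with sharp leading constants, over all randomized algorithms, for Lipschitz convex stochastic optimization. On a large cluster, the greatest speedup that overlap can give over the best blocking schedule lies between $3/2$ and $25/16$. With a periodic all-reduce and only one in flight, as in DaSGD, it lies between $4/3$ and $49/36$. For every cluster size we find the leading term of the unavoidable communication overhead: overlap reduces it to the order of its square, but never to zero. For smooth convex objectives, overlap reduces it to the order of its cube, up to logarithms. The lower bounds come from a new hard instance built on a Kalman filter, which also shows that minibatch SGD is exactly minimax optimal at every finite horizon.

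## I. Introduction

In data-parallel training, every synchronization leaves the processors idle while the network works. DaSGD, proposed by Zhou et al. [1], launches an average every $\tau$ steps, keeps computing, and merges the result $d$ steps later. Its convergence rate has the same order as that of SGD, and its authors conclude that all of the communication overhead is hidden.

However, a busy processor need not be making progress at full speed. To measure what has been hidden, we must compare the times needed to reach a given accuracy, using the best algorithm on each side.

Existing minimax rates cannot make this comparison. A blocking system that synchronizes after every $d$ steps knows everything that an overlapped system with latency $d$ knows, and takes twice as long. The entire benefit of overlap therefore lies inside the constants that those rates leave unspecified.

This paper bounds those constants. Its contributions are the following.

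- For any schedule of global exchanges, we determine the minimax error through the first-order cost of staleness. Without staleness the formula is exact (Theorem 1).
- For every number of workers, we find the leading term of the minimax communication overhead with and without overlap (Corollary 1). To our knowledge, this is the first minimax separation between the two.
- For large clusters, we determine the efficiency of blocking exactly, and the greatest gain from overlap to within $4.2\%$ (Corollary 2).
- We prove a larger separation for smooth convex objectives (Theorem 3).

Section II reviews earlier work. Section III analyzes a fixed schedule, Section IV converts the bounds to wall-clock time, and Section V discusses their use and scope. Section VI concludes. The proofs are in the Appendix.

## II. Background and Related Work

### A. Local SGD and Overlap

Local SGD reduces the frequency of communication [2]. CoCoD-SGD [3], Overlap-Local-SGD [4], DaSGD [1], eager updates [5], LOSCAR-SGD [6] and LACCO [7] also run communication in the background. These works give convergence guarantees or experiments for particular methods. They do not bound the gain available to all methods.

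### B. Lower Bounds

*1) Parallel optimization.* We use the graph oracle framework of Woodworth et al. [8]. Minimax rates are known up to constants or logarithms for delayed gradients [8], intermittent communication [9], unequal worker speeds [10] and nonblocking gossip [11]. The optimal delayed method in [8] idles half of the time, which shows why such rates cannot distinguish blocking from overlap.

*2) Exact constants.* With exact gradients, the minimax error is known exactly for Lipschitz convex functions [12] and smooth convex functions [13]. Theorem 1 extends the value $GD/\sqrt{T+1}$ of [12] to noisy gradients.

### C. Techniques Used Here

Our Lipschitz upper bound uses delayed dual averaging and its analysis through pairs of mutually unavailable gradients [14], [15]. The smooth upper bound adds iterate averaging and optimism [16], [17]; an accelerated method with one-step delay and a larger leading constant appears in [11]. Maxima of affine functions, random rotations and Moreau smoothing are standard in lower bounds [8], [18]. The main new ingredient is the construction in Lemmas 2–4.

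## III. The Minimax Error of a Schedule

### A. Assumptions

The objective $F:\mathbb R^n\to\mathbb R$ and its oracle satisfy:

- **Convexity:** $F$ is convex and $G$-Lipschitz.
- **Bounded distance:** $F$ has a minimizer $x^*$ with $\|x^*\|\le D$.
- **Unbiased gradients:** a query at $x$ returns a vector $g$ with $\mathbb Eg\in\partial F(x)$.
- **Bounded variance:** $\mathbb E\|g-\mathbb Eg\|^2\le\sigma^2$, where $\sigma>0$.
- **Independence:** each query uses fresh randomness.

There are $M$ workers, and each makes one query at each of $T$ steps. We write
$$N=MT,\qquad \gamma=G^2/\sigma^2,\qquad \Gamma=M\gamma,\qquad \mu=1-1/M .$$

### B. Schedules

A *schedule* is a nondecreasing integer function $\ell$ with $0\le\ell(t)<t$. At step $t$, a worker knows its own earlier answers and everyone's answers from steps $1,\dots,\ell(t)$. We write $j\prec i$ if answer $j$ is known at query $i$. This relation is transitive.

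Each query may be any measurable function of the known answers and shared randomness. The output $\hat x$ may use all answers, so we regard it as a query at step $T+1$, with $\ell(T+1)=T$. The minimax error is
$$\varepsilon^*(\ell)=\sup_n\ \inf_{\text{algorithms}}\ \sup_{F,\ \text{oracle}}\ \mathbb E\,[F(\hat x)-F(x^*)].$$

The staleness at step $t\le T$ is $b_t=t-1-\ell(t)$, and its mean is $\bar b$. Two queries are *concurrent* if neither precedes the other. The mean number of queries concurrent with a given one, itself included, is
$$\chi=M+2(M-1)\bar b .$$

### C. Update Rule

The method that attains our Lipschitz upper bounds is
$$x_i=-\eta\sum_{j\prec i}g_j. \tag{1}$$
Each worker takes ordinary SGD steps. Let $\Delta^{(m)}$ be the sum of worker $m$'s own steps in a transmitted block. When the average $\bar\Delta$ of these sums arrives, worker $m$ adds $M\bar\Delta-\Delta^{(m)}$ to its model. The output is a weighted average of the iterates, specified in Appendix A.

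### D. Convergence Analysis

**Theorem 1 (Cost of staleness).** *For every schedule, with $R=\Gamma(1+\max_t b_t)$,*
$$\frac{1}{1+\chi\gamma}\ \le\ \frac1{\gamma N}\left(\frac{G^2D^2}{\varepsilon^*(\ell)^2}-1\right)\ \le\ \frac1{1+\chi\gamma}+8R^2 .$$
*Method (1) attains the left bound. If all $b_t=0$, then*
$$\varepsilon^*(\ell)=D\left(\frac1{G^2}+\frac{T}{G^2+\sigma^2/M}\right)^{-1/2}.$$

Thus, to first order, every concurrent query adds $G^2$ to the effective variance. No merge rule, momentum or delay compensation can avoid this cost.

The lower bound hides the minimizer in the increments of a random walk. Its gradients imitate the prediction errors of a Kalman filter that tracks the walk. A prediction error is orthogonal to the observations already received, so those observations do not suffice to lower the objective. Concurrent queries observe nearly the same error, so their answers are partly redundant. The proof realizes this picture with a fixed convex function and a memoryless oracle.

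## IV. System Performance Evaluation

### A. Analytical Model of Execution Time

A step takes one unit of time, and communication takes an integer time $d\ge1$. We compare three systems.

*1) Blocking (B).* The steps are divided in advance into rounds of arbitrary lengths. Local updates are allowed within a round. After each round the workers stop for time $d$ and share everything.

*2) Periodic overlap (P).* An exchange is launched every $\tau\ge d$ steps, and computation continues. Thus $\ell(t)=\tau\lfloor(t-1-d)_+/\tau\rfloor$. This is the schedule of DaSGD, and we allow the best $\tau$.

*3) Streaming overlap (S).* An exchange is launched at every step, so $\ell(t)=(t-1-d)_+$. This includes every protocol with latency $d$, even one that chooses its communication times adaptively.

The last two systems take time $T+O(d)$. Let $W_X(\varepsilon)$ be the least time in which system $X$ has minimax error at most $\varepsilon$. Its *scaling efficiency* is
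$$E_X=\limsup_{\varepsilon\to0}\frac{W_0(\varepsilon)}{W_X(\varepsilon)},\qquad W_0(\varepsilon)=\frac{\sigma^2D^2}{M\varepsilon^2}.$$
By Theorem 1, $W_0$ is asymptotically the time required by the noise alone. Efficiency $1$ means perfect linear scaling. The relevant measure of communication load is
$$r=\Gamma d=MdG^2/\sigma^2 .$$

### B. Scaling Efficiency

**Theorem 2 (Efficiency).** *For all $M,d\ge1$ and $\gamma>0$,*
$$\max_{\tau\in\mathbb N}\frac{\tau}{(\tau+d)\,(1+\gamma+(M-1)\gamma\tau)}\le E_B\le\sup_{\tau\in\mathbb N}\frac{\tau(1+\gamma\tau)}{(\tau+d)(1+\Gamma\tau)},$$
$$\frac1{1+\gamma+3\mu r}\le E_P\le\frac1M+\frac{49}{36\,(1+\sqrt r)^2},$$
$$\frac1{1+\Gamma+2\mu r}\le E_S\le\frac1M+\frac4{(1+\sqrt{1+4r})^2}.$$

**Corollary 1 (Overlap squares the overhead).** *Fix $M\ge2$ and $d\ge1$. As $\gamma\to0$,*
$$\begin{aligned}
1-E_B&=2\sqrt{(M-1)d\gamma}+O(\gamma),\\
1-E_P&=\big(3(M-1)d+1\big)\gamma+O(\gamma^2),\\
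1-E_S&=\big(2(M-1)d+M\big)\gamma+O(\gamma^2).
\end{aligned}$$

**Corollary 2 (The value of overlap).** *Let $M,d\to\infty$ with $r>0$ fixed. Then $E_B\to(1+\sqrt r)^{-2}$, and*
$$\limsup\frac{E_S}{E_B}\le\frac{25}{16},\qquad \limsup\frac{E_P}{E_B}\le\frac{49}{36}.$$
*Method (1) achieves the ratio $3/2$ in system S at $r=1/4$, and $4/3$ in system P at $r=1/9$.*

**Table I. Efficiency in the limit of Corollary 2.** An overlapped system may also imitate blocking.

| $r$ | Blocking, exact | Periodic, achieved | Streaming, achieved | Ceiling for all methods |
|---|---|---|---|---|
| 0.01 | 0.826 | 0.971 | 0.9804 | 0.9805 |
| 1/9 | 0.563 | 0.750 | 0.818 | 0.825 |
| 1/4 | 0.444 | 0.571 | 0.667 | 0.686 |
| 1 | 0.250 | 0.250 | 0.333 | 0.382 |
| 4 | 0.111 | 0.111 | 0.111 | 0.152 |

### C. Smooth Objectives

Now replace the Lipschitz assumption by the assumption that $\nabla F$ is $L$-Lipschitz. An accelerated method needs about $\sqrt{LD^2/\varepsilon}$ sequential exchanges. We measure the load by the fraction $\beta$ of the ideal time $W_0$ that these exchanges would occupy.

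**Theorem 3 (Overlap cubes the overhead).** *There are universal constants $c,C,\beta_0>0$ with the following property. Fix $L,D,\sigma$, $M\ge2$ and $0<\beta<\beta_0$. Let $\varepsilon\to0$ with $d=\lceil\beta W_0/\sqrt{LD^2/\varepsilon}\,\rceil$. Every limit point $H_X$ of $W_X/W_0-1$ satisfies*
$$c\beta^{2/3}\le H_B\le C\beta^{2/3}\log\frac1\beta,\qquad c\beta^2\le H_P,\,H_S\le C\beta^2\log\frac1\beta .$$

## V. Design Strategies and Discussion

### A. Set the Period to the Latency

At light load, a fixed period $\tau$ has overhead $(1+(M-1)(\tau+2d))\gamma+O(\gamma^2)$. The shortest feasible period is therefore optimal, which supports the rule $\tau=d+1$ recommended in [1]. Keeping many exchanges in flight lowers the coefficient of $(M-1)d\gamma$ from $3$ to $2$. No protocol lowers it further.

### B. Compare with a Tuned Blocking Baseline

Hiding an exchange that takes as long as a round doubles throughput. On a large cluster, however, the best blocking method uses $\tau\approx d/\sqrt r$. Against that baseline, the speedup in guaranteed time to accuracy is at most $25/16$.

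### C. Scope

The results concern worst-case convex objectives in unrestricted dimension, with a general gradient oracle. The lower bounds for B and P assume a schedule fixed in advance; the ceiling $25/16$ allows adaptive overlap. We have not determined the exact efficiency of overlap at intermediate loads, the logarithms in Theorem 3, or the corresponding constants for nonconvex objectives.

## VI. Conclusion

Overlap provably improves on every predetermined blocking schedule, but it cannot hide all of the communication. It replaces a small overhead by roughly its square for Lipschitz objectives and its cube for smooth ones. In the Lipschitz case, its greatest speedup on a large cluster lies between $1.5$ and $1.5625$, and the simple rule (1) attains $1.5$.

## Appendix

### A. The Upper Bound

Let $\nabla_i$ be the conditional mean of $g_i$, and let $\sigma_i^2$ bound its conditional variance. Write $i\parallel j$ for ordered concurrent pairs, including $i=j$.

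**Lemma 1.** *For deterministic weights $\eta_i\ge0$, put $X_i=-\sum_{j\prec i}\eta_jg_j$. Then*
$$\mathbb E\sum_i\eta_i\langle\nabla_i,X_i-x^*\rangle\le\frac{D^2}2+\frac12\sum_i\eta_i^2\sigma_i^2+\frac12\sum_{i\parallel j}\eta_i\eta_j\,\mathbb E\langle\nabla_i,\nabla_j\rangle .$$

*Proof.* With $Z=\sum_i\eta_ig_i$, expanding $\|Z\|^2$ gives
$$\sum_i\eta_i\langle g_i,X_i-x^*\rangle=-\tfrac12\|Z\|^2-\langle Z,x^*\rangle+\tfrac12\sum_{i\parallel j}\eta_i\eta_j\langle g_i,g_j\rangle .$$
The first two terms total at most $D^2/2$. Distinct concurrent answers are independent given the predecessors of both queries and the shared randomness. Taking expectations proves the claim. ∎

Apply the lemma to (1). Add a last point $x_\infty=-\eta\sum_i g_i$ with weight $\eta_\infty$ and, for the analysis only, an exact subgradient. Let $\hat x$ be the weighted average of all the points. Convexity gives
$$\mathbb E[F(\hat x)-F(x^*)]\le\frac{D^2+\eta^2N(\sigma^2+\chi G^2)+\eta_\infty^2G^2}{2(\eta N+\eta_\infty)}.$$
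Choose $\eta=\epsilon/(\sigma^2+\chi G^2)$ and $\eta_\infty=\epsilon/G^2$, where
$$\epsilon=GD\left(1+\frac{\gamma N}{1+\chi\gamma}\right)^{-1/2}. \tag{2}$$
The error bound then equals $\epsilon$.

### B. The Filter Recursion

In Parts B–E we rescale to $G=D=1$, so that $\gamma=\sigma^{-2}$. For $V\ge0$, define
$$\rho=\frac1{1+\gamma},\quad \theta(V)=\min\Big\{\rho,\frac1{1+\Gamma V}\Big\},\quad \kappa(V)=V(\rho-\theta(V)),\quad \psi(V)=V(1-\theta(V)).$$
Set $\rho_0V_0=0$. For $t=1,\dots,T+1$ in turn, put $\rho_{t,j}=\rho_j$ when $j\le\ell(t)$ and $\rho_{t,j}=\rho$ when $\ell(t)<j<t$. Then define
$$a_{t,k}=\prod_{j=k}^{t-1}\rho_{t,j},\qquad q_t=1-\sum_{k<t}q_ka_{t,k},\qquad V_t=\rho_{t-1}V_{t-1}+q_t,\qquad \rho_t=\theta(V_t).$$
Finally, let
$$c_{t,j}=\sum_{k=1}^jq_ka_{t,k},\qquad \Theta_t=\sum_{k=1}^tq_k,\qquad\Theta=\Theta_{T+1}.$$
In the filtering picture, $q_t$ is the variance of an increment of the walk. Note that $a_{t,t}=c_{t,t}=1$, and that $a_{t,k}$ is nonincreasing in $t$.

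Let $n_{t,j}$ count the answers from step $j<t$ known to a worker at step $t$. It equals $M$ if $j\le\ell(t)$, and $1$ otherwise.

**Lemma 2.** *We have $q_t>0$, $0<V_t\le1$, and*
$$a_{t,k}+\gamma\sum_{j=k}^{t-1}n_{t,j}c_{t,j}\le1\qquad(1\le k\le t), \tag{3}$$
$$V_t=1-\sum_{\ell(t)<s<t}\rho^{\,t-1-s}\kappa(V_s),\qquad \Theta=1+\sum_{t=1}^T\psi(V_t). \tag{4}$$

*Proof.* Since $a_{t,k}\le\rho\,a_{t-1,k}$, induction gives $q_t\ge1-\rho>0$, and hence $V_t>0$.

The ratios $V_{t,j}=c_{t,j}/a_{t,j}$ satisfy $V_{t,1}=1$ and $V_{t,j+1}=\rho_{t,j}V_{t,j}+q_{j+1}$. Thus $V_{t,j}=V_j$ for $j\le\ell(t)+1$. Also $V_{t,j}\le V_{j,j}=1$, because $\rho_{t,i}\le\rho_{j,i}$. In both cases of the definition of $\rho_{t,j}$, it follows that
$$a_{t,j+1}-a_{t,j}=a_{t,j}(\rho_{t,j}^{-1}-1)\ge\gamma n_{t,j}c_{t,j}.$$
Summing proves (3).

For $j>\ell(t)$ we have $V_{t,j+1}-V_{j+1}=\rho(V_{t,j}-V_j)+\kappa(V_j)$. Iterating up to $V_{t,t}=1$ proves the first identity in (4). In particular, $V_t\le1$ and $V_{T+1}=1$. Summing $q_t=V_t-\rho_{t-1}V_{t-1}$ proves the second identity. ∎

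### C. Pieces and Orthogonal Vectors

Fix a large integer $P$. Let $\mathbb R^m$ have an orthonormal basis consisting of $z_1,\dots,z_{T+1}$ and the *noise directions* $\nu_{j,p}$, for $0\le j\le T+1$ and $1\le p\le P$. The *label* of $\nu_{j,p}$ is $\lambda(\nu_{j,p})=j$.

A *piece of level* $t\in\{1,\dots,T+1\}$ is specified by a set $S$ of noise directions with labels at most $t$, together with a sign for each. Its vector is
$$h=\sum_{k=1}^ta_{t,k}\sqrt{q_k}\,z_k+\sum_{\nu\in S}\pm\frac{c_{t,\lambda(\nu)}}\sigma\,\nu .$$
We require
$$a_{t,k}+\gamma\sum_{\nu\in S:\ \lambda(\nu)\ge k}c_{t,\lambda(\nu)}\le1\qquad(1\le k\le t). \tag{5}$$
There is also one piece of level $0$, with $h=0$ and $S=\emptyset$. The number of pieces is finite.

The answer to query $i$ will be built from a vector $y_i=h_i\pm\sigma\nu_i$, where $h_i$ is a piece and the label of $\nu_i$ is the level of $h_i$. Put
$$S_i=\{\nu_j:j\prec i\},\qquad Y_i=\operatorname{span}\{y_j:j\prec i\}.$$
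A piece is *tame* for a query $i$ at step $t$ if its level is at most $t$ and its set $S$ is contained in $S_i$.

For $\alpha\in[0,\infty)^{T+1}$, write $e_j=\sum_{k\le j}q_k\alpha_k$. Call a vector $w$ *$\alpha$-bounded* if $\langle w,z_k\rangle=\alpha_k\sqrt{q_k}$ for all $k$, and $|\langle w,\nu\rangle|\le e_{\lambda(\nu)}/\sigma$ for all noise directions $\nu$.

**Lemma 3.**

*(a) If $w$ is $\alpha$-bounded and $h$ has level $t$, then $|\langle w,h\rangle|\le e_t$. Every piece has norm at most $1$.*

*Now let $i$ be a query at step $t$. Suppose that $h_j$ is tame for $j$ whenever $j\prec i$, and that these $\nu_j$ are distinct.*

*(b) The set $S_i$ satisfies (5) at level $t$.*

*(c) For every $\alpha$, there is an $\alpha$-bounded vector $w\perp Y_i$ whose noise coordinates vanish outside $S_i$.*

*Proof.* (a) Exchanging the order of summation and using (5),
$$|\langle w,h\rangle|\le\sum_{k\le t}q_k\alpha_k\Big(a_{t,k}+\gamma\sum_{\nu\in S:\ \lambda(\nu)\ge k}c_{t,\lambda(\nu)}\Big)\le e_t .$$
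A piece of level $t\ge1$ is itself $\alpha$-bounded for $\alpha=(a_{t,1},\dots,a_{t,t},0,\dots,0)$. Hence $\|h\|^2\le c_{t,t}=1$.

(b) An answer from step $s$ has label at most $s$, and $c_{t,j}$ increases with $j$. The sum in (5) is therefore at most the sum in (3).

(c) Start with $w=\sum_k\alpha_k\sqrt{q_k}z_k$, and process the queries $j\prec i$ in order of their steps. At query $j$, choose the coordinate along $\nu_j$ so that $\langle w,y_j\rangle=0$. Its magnitude is $|\langle w,h_j\rangle|/\sigma\le e_{\lambda(\nu_j)}/\sigma$ by (a), so $w$ remains $\alpha$-bounded. By tameness and distinctness, $\nu_j$ occurs neither in $h_j$ nor in an answer already processed. Earlier orthogonality relations are therefore preserved. ∎

### D. The Hard Instance

**Lemma 4.** *For every schedule:*

*(a) $\varepsilon^*(\ell)\ge\Theta^{-1/2}$.*

*(b) For $L$-smooth convex objectives with $\|x^*\|\le1$ and oracle variance at most $\sigma^2+2$, the minimax error is at least $\Theta^{-1/2}-6\Theta/L$.*

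*Proof.* Take $\Lambda=\infty$ for (a), and $\Lambda=L/3$ for (b). Fix $0<\delta\le\min\{1/4,\Lambda/2\}$.

**Step 1: the function.** Give each piece of level $t\ge1$ a number $o_h\in(0,\delta]$. Let it depend only on $(t,|S|)$, and decrease strictly in the lexicographic order of that pair. Let $\delta_0>0$ be smaller than all these numbers and all gaps between distinct ones. Put $\omega_h=\Theta_t/\Lambda$. For the piece of level $0$, put $o_h=0$ and $\omega_h=\Theta^{-1/2}-2\delta$. On $\mathbb R^m\times\mathbb R$, define
$$\varphi(u,s)=\max_h\{\langle h,u\rangle+o_hs-\omega_h\},\qquad \Phi(p)=\min_{p'}\Big\{\varphi(p')+\frac\Lambda2\|p'-p\|^2\Big\}.$$
We call the minimizer $p'$ the proximal point. When $\Lambda=\infty$, we mean $\Phi=\varphi$ and $p'=p$.

For a linear isometry $U:\mathbb R^m\to\mathbb R^n$, set
$$F(x)=\Phi(U^\top x,s(x)),\qquad s(x)=\sqrt{1+\|x\|^2}.$$
This function is convex, because $\Phi$ is convex and nondecreasing in $s$. It is $(1+\delta)$-Lipschitz. In case (b), its gradient has Lipschitz constant at most $2\Lambda+\delta\le L$.

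Let $x^*=-\Theta^{-1/2}U\sum_k\sqrt{q_k}z_k$, a unit vector. Every piece of positive level has $\langle h,U^\top x^*\rangle=-\Theta^{-1/2}$. The constant piece is therefore maximal at $x^*$. It follows that $x^*$ minimizes $F$, with $F(x^*)=2\delta-\Theta^{-1/2}$.

**Step 2: the oracle.** In case (a), select a maximal piece $h$ by a fixed rule. In case (b), $\nabla\Phi$ is a convex combination of the vectors $(h,o_h)$ of the pieces maximal at the proximal point. Draw $h$ with those weights. The oracle returns
$$g=U(h\pm\sigma\nu_{t,p})+o_h\,x/s(x), \tag{6}$$
where $t$ is the level of $h$, and the sign and the index $p$ are independent and uniform.

This oracle is unbiased. Its variance is $\sigma^2$ in case (a), and at most $\sigma^2+(1+\delta)^2\le\sigma^2+2$ in case (b). All $N$ indices $p$ are distinct with probability at least $1-N^2/P$.

**Step 3: queries stay close to $Y_i$.** Draw $U$ uniformly and fix the algorithm's randomness. A *transcript* assigns a piece, a sign and an index to every query. The number of transcripts is finite and does not depend on $n$.

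For a fixed transcript, (6) recursively defines all queries $x_i$, including the output. Here $x_i$ depends on $U$ only through its restriction to $Y_i$. Given this restriction, $U$ maps each unit vector of $Y_i^\perp$ to a uniform unit vector in a space of dimension at least $n-m$. Hence
$$\mathbb E\big[\operatorname{dist}(U^\top x_i,Y_i)^2/s(x_i)^2\big]\le m/(n-m).$$
Apply Markov's inequality and a union bound over all transcripts and queries. With probability tending to $1$ as $n\to\infty$, uniformly over algorithms,
$$\operatorname{dist}(U^\top x_i,Y_i)\le\delta_0\,s(x_i)/5 \tag{7}$$
holds for all of them. In particular, it holds in the actual run. Assume from now on that (7) holds and that the indices are distinct.

**Step 4: every selected piece is tame.** We use induction on the step. Let $i$ be a query at step $t$. Write $u=U^\top x_i$ and $s=s(x_i)$, and let $v$ be the projection of $u$ onto $Y_i$.

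Let $\varphi_i$ be the maximum over tame pieces only. Its proximal point at $(u,s)$ has the form $(u-\bar h/\Lambda,s')$, where $\bar h$ is a convex combination of tame pieces and $s'\ge s-\delta/\Lambda\ge s/2$. Put $v'=v-\bar h/\Lambda$. This vector is supported on $z_1,\dots,z_t$ and $S_i$.

Take a piece $h$ that is not tame, and let $t'$ be its level. Let $h^\circ$ be its projection onto the coordinates just listed, so that $\langle h^\circ,v'\rangle=\langle h,v'\rangle$. There are two cases.

- If $t'\le t$, then $h^\circ$ is a tame piece with the same level and a smaller set $S$.
- If $t'>t$, apply Lemma 3(c) with $\alpha_k=a_{t,k}-a_{t',k}$ for $k\le t$, and $\alpha_k=0$ otherwise. Then $e_j=c_{t,j}-c_{t',j}$ for $j\le t$. The vector $h^\circ+w$ has the $z$-coordinates of a level-$t$ piece. Its coordinate along each $\nu\in S_i$ has magnitude at most $c_{t,\lambda(\nu)}/\sigma$, and its other noise coordinates vanish. By Lemma 3(b), it is a convex combination of tame pieces of level $t$. Moreover, Lemma 3(a) gives
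$$\langle w,v'\rangle\ge-\frac{e_t}\Lambda=-\frac1\Lambda\sum_{t<k\le t'}q_ka_{t',k}\ge-\frac{\Theta_{t'}-\Theta_t}\Lambda .$$

In both cases, some tame piece $h'$ satisfies
$$\langle h',v'\rangle-\omega_{h'}\ge\langle h,v'\rangle-\omega_h,\qquad o_{h'}\ge o_h+\delta_0 .$$
At the proximal point of $\varphi_i$, inequality (7) shows that $h'$ exceeds $h$ by at least $\delta_0s/2-2\delta_0s/5>0$. Only tame pieces are maximal there. Since $\varphi\ge\varphi_i$, with equality at this point, it is also the proximal point of $\varphi$. The selected piece is therefore tame.

**Step 5: the output.** Apply Lemma 3(b) and (c) to the output, with $\alpha_k=a_{T+1,k}$. We obtain a convex combination of level-$(T+1)$ pieces that is orthogonal to all $y_j$. Together with (7) and $o_h\ge\delta_0$, this gives
$$\varphi(U^\top\hat x,s(\hat x))\ge-\Theta/\Lambda .$$
Since $\varphi$ is $\sqrt2$-Lipschitz, $\Phi\ge\varphi-1/\Lambda$. As $\Theta\ge1$, we conclude that
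$$F(\hat x)-F(x^*)\ge\Theta^{-1/2}-2\delta-2\Theta/\Lambda .$$
The error is always nonnegative, and some $U$ is at least as hard as the average. In case (a), divide $F$ and its oracle by $1+\delta$. Letting $n\to\infty$, then $P\to\infty$, and then $\delta\to0$ proves both claims. ∎

### E. Proofs of Theorems 1 and 2 and the Corollaries

**Proof of Theorem 1.** The left inequality is (2). By Lemma 4(a) and (4), the right one follows from an upper bound on $\sum_t\psi(V_t)$.

If all $b_t=0$, then $V_t=1$ and $\psi(V_t)=\Gamma/(1+\Gamma)$. This matches (2) exactly. If $R>1$, the bound $\psi(V_t)\le\Gamma$ suffices.

Suppose $R\le1$, and put $u_t=1-V_t$. Since $\kappa(V_s)\le\kappa(1)\le\mu\Gamma$, equation (4) gives $u_t\le\mu\Gamma b_t$. Consequently $u_t+\Gamma\le R$ and $V_t\ge1/M$. Next,
$$\kappa(V_s)=\psi(V_s)-(1-\rho)V_s\ge\Gamma(1-2u_s-\Gamma)-\gamma\ge\mu\Gamma-2\Gamma R .$$
The factor $\rho^{t-1-s}$ in (4) reduces each term by at most $\Gamma R$. Thus $u_t\ge\mu\Gamma b_t-3R^2$, and
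$$\frac{\psi(V_t)}\Gamma=\frac{V_t^2}{1+\Gamma V_t}\le1-\Gamma-2u_t+(u_t^2+3\Gamma u_t+\Gamma^2)\le1-\Gamma-2\mu\Gamma b_t+8R^2 .$$
The average of the right side is $1-\chi\gamma+8R^2\le(1+\chi\gamma)^{-1}+8R^2$. ∎

**Lemma 5.** *In a blocking schedule, a round of length $\tau$ contributes at most $\Gamma\tau B(\tau)$ to $\sum_t\psi(V_t)$, where*
$$B(\tau)=\frac{1+\gamma\tau}{1+\Gamma\tau}=\frac1M+\frac\mu{1+\Gamma\tau}.$$
*If all rounds have length $\tau$, except possibly a shorter last one, then $\Theta\le2+\Gamma TB(\tau)$.*

*Proof.* By (4), the values of $V_t$ within a round are $v_0,\dots,v_{\tau-1}$, where $v_0=1$ and $v_{j+1}=1-\rho+v_j\theta(v_j)$. Their contribution telescopes to $\tau(1-\rho)+1-v_\tau$.

We claim that $v_j\ge B(j)$. The recursion is increasing in $v_j$, and $B(j)\ge1/M$. With $a=1+\gamma j\le b=1+\Gamma j$, the induction step is
$$\frac{a+\gamma}{b+\Gamma}-\frac a{b+\Gamma a}=\frac\gamma{b+\Gamma}\Big(1+\frac{a(b-1)}{b+\Gamma a}\Big)\le\frac\gamma{1+\Gamma}\le1-\rho .$$
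The contribution is therefore at most $\gamma\tau+1-B(\tau)=\Gamma\tau B(\tau)$. A last round of length $\tau'$ contributes at most $\gamma\tau'+1\le\Gamma\tau'B(\tau)+1$. ∎

**Lemma 6.** *Let $k(v)=\Gamma v_+^2/(1+\Gamma v_+)$. For any schedule, define $K_0=0$ and*
$$K_t=K_{t-1}+k(1-K_{t-1}+K_{\ell(t)}). \tag{8}$$
*Then $\Theta\le1+\gamma T+K_T$.*

*Proof.* Let $d_s=\#\{t\le T:\ell(t)<s<t\}$, and put $\tilde K_t=\sum_{s\le t}\rho^{d_s}\kappa(V_s)$. Substituting (4) into $\psi(V)=\kappa(V)+(1-\rho)V$ and summing the geometric series gives
$$\Theta=1+(1-\rho)T+\tilde K_T .$$
Equation (4) also gives $V_t\le1-\tilde K_{t-1}+\tilde K_{\ell(t)}$, and we have $\kappa\le k$. Hence $\tilde K$ satisfies (8) with "$\le$". Since $k$ is nondecreasing and $1$-Lipschitz, the right side of (8) is nondecreasing in both $K_{t-1}$ and $K_{\ell(t)}$. Induction gives $\tilde K_t\le K_t$. ∎

**Proof of Theorem 2.** For the lower bounds on efficiency, use (2). As $T\to\infty$, the concurrency $\chi$ tends to

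- $1+(M-1)\tau$ for blocking with rounds of length $\tau$;
- $1+(M-1)(\tau+2d)$ for periodic overlap, where we take $\tau=d$;
- $M+2(M-1)d$ for streaming.

For the upper bounds, note that $W_0=1/(\Gamma\varepsilon^2)$. By Lemma 4(a), a bound $\Theta\le\Gamma\bar EW+O(1)$, uniform over a system's schedules of duration $W$, implies that its efficiency is at most $\bar E$.

*Blocking.* Apply Lemma 5 to each round, which takes time $\tau+d$.

*Streaming.* Let $v=2/(1+\sqrt{1+4r})$, so that $1-rv^2=v$. Extend $K_t$ by zero to $-d\le t<0$. The sequence $(t+d)\Gamma v^2$ is nonnegative for $t\ge-d$. It satisfies (8) with "$\ge$" and $\ell(t)=t-1-d$, because $k(v)\le\Gamma v^2$. Thus $K_T\le(T+d)\Gamma v^2$, and Lemma 6 gives $E_S\le1/M+v^2$.

*Periodic overlap.* While $\ell$ is constant, the argument of $k$ in (8) evolves by $v\mapsto v/(1+\Gamma v)$. Its reciprocal therefore grows by $\Gamma$ at each step.

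Put $y=\Gamma(\tau-d)$ and $Z_j=K_{j\tau}$, with $Z_{-1}=0$. Following (8) through the $d$ steps before an arrival and the $\tau-d$ steps after it gives $Z_{j+1}-Z_j=H(Z_j-Z_{j-1})$, where
$$f(x)=\frac{r(1-x)^2}{1+r(1-x)},\qquad \frac1{1-H(x)}=y+\frac1{1-f(x)} .$$
The map $H:[0,1]\to[0,1)$ is nonincreasing and $1$-Lipschitz. Let $x\in(0,1)$ be its fixed point. Each term of the sequence $Z_j-jx$ lies between the previous two. Hence $Z_j\le jx+1$, and $K_T\le Tx/\tau+2$.

It remains to bound $E=x/(\Gamma\tau)=x/(r+y)$. Write $f=f(x)$, so that $f\le x$ and $f<1-x$. The fixed point equations give
$$r=\frac f{(1-x)(1-x-f)},\qquad y=\frac{x-f}{(1-x)(1-f)},$$
and therefore
$$E=(1-f)(1-x-f),\qquad rE=\frac{f(1-f)}{1-x}.$$
We must show that $\sqrt E+\sqrt{rE}\le7/6$.

Suppose $x\le1/4$, and put $z^2=(x+2f)/3$ with $z\ge0$. By concavity in $f$,
$$rE\le x-(x-f)\frac{1-2x}{1-x}\le z^2.$$
The arithmetic–geometric mean inequality gives $\sqrt E\le1-\frac32z^2$. Finally, $1-\frac32z^2+z\le7/6$.

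Suppose $x>1/4$. Put $w=1-x<3/4$ and $p=f/w\in(0,1)$. By Cauchy–Schwarz,
$$(\sqrt E+\sqrt{rE})^2=(1-wp)\big(\sqrt{w(1-p)}+\sqrt p\big)^2\le(w+\tfrac12)(1+p)(1-wp).$$
For $w\le1/6$, this is at most $4/3$. Otherwise it is at most $(w+\frac12)(1+w)^2/(4w)$. That function is convex, with values $49/36$ at $w=1/6$ and $245/192<49/36$ at $w=3/4$. ∎

**Proof of Corollary 1.** The formula for $E_S$ follows from Theorem 1. The same theorem gives overhead $(1+(M-1)(\tau+2d))\gamma+O(\gamma^2)$ for each fixed period $\tau$.

A periodic algorithm also obeys the schedule with rounds of length $\tau$ and instantaneous exchanges. By Lemma 5, all periods $\tau\ge3d+2$ have overhead at least
$$1-B(3d+2)=(M-1)(3d+2)\gamma-O(\gamma^2).$$
Thus $\tau=d$ is optimal for small $\gamma$.

For blocking, put $z=\Gamma\tau/(1+\Gamma\tau)$. Then
$$\frac{1+d/\tau}{B(\tau)}=\frac{1-r+r/z}{1-\mu z}\ge1-r+\frac rz+\mu z\ge1-r+2\sqrt{\mu r}. \tag{9}$$
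This bounds $E_B$ from above. Taking $\tau=\lceil\sqrt{d/((M-1)\gamma)}\,\rceil$ in Theorem 2 matches the bound up to $O(\gamma)$. ∎

**Proof of Corollary 2.** Since $(1+d/\tau)(1+\Gamma\tau)\ge(1+\sqrt r)^2$, Theorem 2 gives $E_B\le1/M+(1+\sqrt r)^{-2}$. The choice $\tau=\lceil d/\sqrt r\,\rceil$ matches this in the limit. With $1-rv^2=v$,
$$v(1+\sqrt r)=v+\sqrt{1-v}\le5/4 .$$
This proves the ceiling $25/16$. The other assertions follow by substitution in Theorem 2. ∎

### F. Proof of Theorem 3

**Lower bounds.** We return to the original units. Fix $a>0$, and put
$$J=a\sqrt{LD^2/\varepsilon},\qquad G=\varepsilon\sqrt J/D,\qquad \gamma=G^2/(\sigma^2-2G^2).$$
As $\varepsilon\to0$, we have $G\to0$, $J\to\infty$, $\Gamma W_0/J\to1$ and $r\to a\beta$. By Lemma 4(b), a schedule with minimax error at most $\varepsilon$ must satisfy
$$\varepsilon\ge GD/\sqrt\Theta-6G^2\Theta/L .$$
If $\Theta\le J$, the subtracted term is at most $6a^2\varepsilon$. In all cases, therefore, $\Theta\ge J/(1+6a^2)^2$.

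For blocking, Lemma 5 and (9) give
$$1+H_B\ge\frac{1-a\beta+2\sqrt{\mu a\beta}}{(1+6a^2)^2}.$$
An algorithm for P or S obeys the schedule with rounds of length $d$ and instantaneous exchanges. Lemma 5 gives
$$1+H_P,\ 1+H_S\ \ge\ \frac{1+\mu a\beta/(1+a\beta)}{(1+6a^2)^2}.$$
Recall that $\mu\ge1/2$. Take $a=c'\beta^{1/3}$ in the first bound and $a=c'\beta$ in the second, with $c'$ a small universal constant.

**Upper bounds.** Group the queries into batches of $\tau$ steps, with all workers querying one point $x_k$ during batch $k$. The batch average $g_k$ has variance at most $s^2=\sigma^2/(M\tau)$. We use batches $1,\dots,Q$, preceded by two initial batches at $x_{-1}=x_0=0$.

Put $\eta=D/(s\sqrt Q)$ and $A_{-1}=A_0=1/(LQ)$. For $1\le k\le Q$, define
$$\eta_k=\min\Big\{\eta,\sqrt{A_{k-2}/(6L)}\Big\},\qquad A_k=A_{k-2}+\eta_k,$$
$$z_k=-\sum_{j=1}^{k-2}\eta_jg_j-3\eta_kg_{k-2},\qquad x_k=\frac{A_{k-2}x_{k-2}+\eta_kz_k}{A_k}.$$
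The point $x_k$ does not use batch $k-1$. The output is the average of $x_Q$ and $x_{Q-1}$ with weights $A_Q$ and $A_{Q-1}$.

Write $f_k=F(x_k)-F(x^*)$, $\nabla_k=\nabla F(x_k)$ and $\Delta_k=\nabla_k-\nabla_{k-2}$. Convexity and smoothness give
$$f_k\le\langle\nabla_k,x_k-x^*\rangle,\qquad f_k-f_{k-2}\le\langle\nabla_k,x_k-x_{k-2}\rangle-\|\Delta_k\|^2/(2L).$$
Combining these inequalities yields
$$A_kf_k-A_{k-2}f_{k-2}\le\eta_k\langle\nabla_k,z_k-x^*\rangle-\frac{A_{k-2}}{2L}\|\Delta_k\|^2. \tag{10}$$
Apply Lemma 1 with $j\prec k$ meaning $j\le k-2$. It gives
$$\mathbb E\sum_k\eta_k\langle\nabla_k,z_k-x^*\rangle\le D^2+\sum_k\eta_k^2\,\mathbb E\Big[\tfrac32\|\nabla_k\|^2-3\langle\nabla_k,g_{k-2}\rangle\Big].$$

Let $u_k=(\mathbb E\|\Delta_k\|^2)^{1/2}$. The noise in $g_{k-2}$ is uncorrelated with $\nabla_{k-2}$, so the last expectation is at most $\frac32u_k^2+3su_k$. Since $6L\eta_k^2\le A_{k-2}$,
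$$\eta_k^2\big(\tfrac32u_k^2+3su_k\big)-\frac{A_{k-2}}{2L}u_k^2\le\frac{9Ls^2\eta_k^4}{A_{k-2}} .$$
Sum (10), using $f_{-1}=f_0\le LD^2/2$. We obtain
$$(A_Q+A_{Q-1})\,\mathbb E[F(\hat x)-F(x^*)]\le D^2\Big(1+\frac1Q+\frac9Q\sum_{k=1}^Q\frac{L\eta_k^2}{A_{k-2}}\Big). \tag{11}$$

Put $\zeta=L\eta/Q$. While $\eta_k<\eta$, the quantity $\alpha_k=6LA_k$ satisfies $\alpha_k=\alpha_{k-2}+\sqrt{\alpha_{k-2}}$. It at least doubles while below $1$, and afterwards its square root grows by at least $0.4$ per update. Hence $\eta_k=\eta$ for all $k>k_0$, where $k_0=O(\zeta Q+\log Q)$.

Each summand in (11) is at most $1/6$. For $k>k_0$ we also have
$$A_{k-2}\ge6L\eta^2+\eta\lfloor(k-k_0-1)/2\rfloor.$$
For small $\zeta$, the sum is therefore $O(Q\zeta\log(1/\zeta)+\log Q)$. Moreover, $A_Q+A_{Q-1}\ge(Q-k_0)\eta$. It follows that
$$\mathbb E[F(\hat x)-F(x^*)]\le\frac{\sigma D}{\sqrt{M\tau Q}}\left(1+O\Big(\zeta\log\frac1\zeta+\frac{\log Q}Q\Big)\right).$$

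If $Q\tau\ge W_0$, then $\zeta\le(1+o(1))\zeta_0$, where $\zeta_0=(\beta\tau/d)^2$. Thus error $\varepsilon$ is reached with
$$Q\tau=W_0\big(1+O(\zeta_0\log(1/\zeta_0))+o(1)\big).$$

With overlap, take $\tau=d$. Batch $k-2$ arrives before batch $k$ begins, and $\zeta_0=\beta^2$. With blocking, take $\tau=\lceil d\beta^{-2/3}\rceil$. Then $\zeta_0\to\beta^{2/3}$, and waiting multiplies the time by $1+d/\tau\le1+\beta^{2/3}$. These choices give the stated upper bounds. ∎
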